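# The Minimax Polynomial Potential of Internal Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how small a player with $m$ actions can keep the polynomial potential of the internal regret, that is, the $p$-norm of the positive part of the regret matrix after $T$ rounds. For the quadratic potential, the classical analysis gives $\sqrt{mT}$. We show that, except for very short horizons, the minimax value is
$$\sqrt T\,\exp\Big(\Theta\big(\sqrt{\ln m\,\ln\ln m}\,\big)\Big).$$
Thus the dependence on $m$ is smaller than every power of $m$ and larger than every power of $\ln m$. This intermediate growth occurs only at $p=2$. For every other $p\ge1$ and long horizons, the value is $m^{\max\{2/p-1,\,0\}}\sqrt T$ up to logarithmic factors. All the upper bounds are corollaries of one theorem about an explicit strategy based on barrier potentials.

**Keywords:** internal regret, polynomial potential, Blackwell's condition, approachability, minimax rates

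## 1. Introduction

Consider a player with actions $1,\dots,m$. In each round $t=1,\dots,T$ the player chooses a probability vector $\pi_t$ and then observes a loss vector $\ell_t\in[0,1]^m$. The *internal regret* is the matrix $R$ with entries
$$R_{ij}=\sum_{t=1}^T\pi_{i,t}\,(\ell_{i,t}-\ell_{j,t}),$$
and its *polynomial potential* of order $p\in[1,\infty)$ is $\Phi_p(R)=\sum_{i,j}(R_{ij})_+^p$.

Cesa-Bianchi and Lugosi (2003) formulate sequential decision making as the task of keeping a potential small. They bound the potential reached by strategies that follow its gradient, and use that bound to control the largest regret. We ask for the value of the task itself,
$$V_p(m,T)=\inf_{\text{strategies}}\ \sup_{\ell_1,\dots,\ell_T}\ \Phi_p(R)^{1/p}.$$
Their Corollary 1 and Theorem 3 give $V_p\le m^{1/p}\sqrt{(p-1)T}$ for $p\ge2$. Hölder's inequality then gives $V_p\le m^{2/p-1/2}\sqrt T$ for $p<2$. We know of no better bounds of order $\sqrt T$ for fixed $p$.

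*Example.* The number $\Phi_2(R)^{1/2}$ is the Euclidean distance from $R$ to the negative orthant. This is the quantity controlled by the approachability strategy of Blackwell (1956), as applied to internal regret by Hart and Mas-Colell (2000). In a repeated game, dividing it by $T$ gives the Euclidean norm of the player's violations of the correlated equilibrium constraints under the time-averaged mixed play. The number $\Phi_1(R)$ is the total internal regret of Foster and Vohra (1999).

Put $\lambda_m=\sqrt{\ln m\,\ln\ln m}$. Our results on $V_p/\sqrt T$, for fixed $p$ and large $m$, are as follows. Constants depending on $p$ are omitted.

| | earlier upper bound | upper bound here | lower bound here |
|---|---|---|---|
| $1\le p<2$ | $m^{2/p-1/2}$ | $m^{2/p-1}(\ln m)^{O(1)}$ | $m^{2/p-1}$ |
| $p=2$ | $m^{1/2}$ | $e^{(2+o(1))\lambda_m}$ | $e^{(1/2-o(1))\lambda_m}$, if $T\ge e^{\lambda_m}$ |
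| $p>2$ | $m^{1/p}$ | $(\ln m)^{O(1)}$ | $1$, if $T\ge m^2$ |

The upper bounds hold for every $T$. In particular, $m^{o(1)}/\varepsilon^2$ rounds suffice to bring the average regret within Euclidean distance $\varepsilon$ of the orthant. The classical guarantee requires $m/\varepsilon^2$ rounds.

*Remark.* Several of our ingredients have a history. Stationary distributions were used to satisfy Blackwell's condition by Foster and Vohra (1999) and by Hart and Mas-Colell (2000). Attaching a separate learner to each action is due to Blum and Mansour (2007). Our potentials resemble the negative powers of Audibert and Bubeck (2009) and the moving barriers of Batson et al. (2012). We gain a negative term by changing the potential whenever a weight reaches a new extreme. Agarwal et al. (2017) use this idea with learning rates, and our rules are modeled on Doob's maximal inequalities, whose pathwise forms appear in Acciaio et al. (2013). Our lower bound traverses a tree of actions, as do the swap regret lower bounds of Dagan et al. (2024) and Peng and Rubinstein (2024). Approachability in general norms is studied by Kwon (2021), and Dann et al. (2024) show that the usual reduction of approachability to on-line linear optimization can lose the optimal rate.

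Section 2 describes the strategy, and Section 3 proves the upper bounds. Section 4 contains the lower bounds. One estimate, needed only for $p>2$, is proved in the appendix.

Throughout, $q$ is the dual exponent of $p$, with $1/q=0$ when $p=1$. Matrix norms are entrywise. The letters $C$ and $c_0$ denote positive constants that depend only on $p$ and may change from line to line.

## 2. Barrier potentials

Fix $m\ge3$, the horizon $T$, the order $p$, and a parameter $\gamma\in(0,1]$. Put $k=\lceil\log_2(2m^2)\rceil$ and $s=\max\{2,p\}$. For $y\in[0,1]$ define
$$\bar y=\max\{y,1/m\},\qquad \omega(y)=\nu\,\bar y^{\,\gamma},\qquad\text{where }\ \nu=\begin{cases}m^\gamma&\text{if }p\le2,\\ 1&\text{if }p>2.\end{cases}$$
For a nonnegative sequence $f=(f_1,\dots,f_T)$ write $[f]_r=\big(T^{-1}\sum_t f_t^r\big)^{1/r}$.

### 2.1. Accounts

Each row of $R$ is divided among several *accounts*. An account of action $i$ has a fixed *budget* $B\ge1/m$ and three vectors in $\mathbb R^m$: its regret $u$, its *walls* $a$, and its *caps* $z$. Initially $u_j=0$, $a_j=m^{-2}$ and $z_j=1/m$ for all $j$, including $j=i$. With $x_j=a_j-u_j$, the potential of the account is
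$$\Psi=4B\ln\sum_{j=1}^m\frac{1}{z_j\,x_j^{k}} .$$
Let $\sigma_j$ be the $j$-th summand divided by the whole sum, and let
$$g_j=\frac{\partial\Psi}{\partial u_j}=\frac{4kB\sigma_j}{x_j},\qquad G=\sum_jg_j .$$
To *settle* the account, apply the following rules in any order until neither applies.

1. **Wall rule.** If $g_j>a_j^{p-1}$, increase $a_j$ by $\min\{x_j,a_j\}/k$.
2. **Cap rule.** If $\sigma_j>z_j$, double $z_j$.

Settling terminates. Indeed, the caps stay below $2$. The wall rule multiplies $\min\{x_j,a_j\}$ by $1+1/k$, and it applies only when
$$x_j\,a_j^{p-1}<4kB. \tag{1}$$

### 2.2. The strategy

At any moment each action has one *open* account, initially with budget $1/m$. In round $t$ the player settles the open accounts and then builds $\pi_t$ gradually, starting from the zero vector.

While the $i$-th coordinate grows from $0$ to $\pi_{i,t}$, the open account of $i$ may be replaced. Let $I_{e,t}\subseteq(0,\pi_{i,t}]$ be the interval traversed while account $e$ is open. Let $g_{e,j,t}$ and $G_{e,t}$ be the values of $g_j$ and $G$ for this account during that time. Define
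$$f_{e,t}=G_{e,t}\,|I_{e,t}|,\qquad h_{e,t}=G_{e,t}\int_{I_{e,t}}\omega(y)\,dy .$$
Both are zero in rounds in which $e$ is never open. The *load* of $e$ is $\max\{[f_e]_2,[h_e]_s\}$, computed from the intervals traversed so far.

The vector $\pi_t$ is built by repeating three steps.

1. Let $g_{ij}>0$ be the $j$-th gradient coordinate of the open account of $i$. Find the probability vector $\rho$ with $\sum_i\rho_ig_{ij}=\rho_j\sum_lg_{jl}$ for all $j$. This is the stationary distribution of the Markov chain with rates $g_{ij}$.
2. Increase the current vector in direction $\rho$, until its coordinates sum to one or the load of some open account reaches its budget.
3. Close each account whose load has reached its budget, and replace it by a new, settled account with twice that budget. Stop if the coordinates sum to one.

After $\ell_t$ is revealed, each account $e$ of each action $i$ adds
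$$\Delta u_{e,j,t}=|I_{e,t}|\,(\ell_{i,t}-\ell_{j,t})/\sqrt T$$
to its coordinate $u_j$. Thus the final regrets of the accounts of $i$ sum to the $i$-th row of $R/\sqrt T$.

Each round has finitely many steps. A new account has $x=a$, so (1) and the wall rule give $G=O(B^{1/q})$ after settling, for fixed $m$ and large $B$. Since $1/q<1$, a new account with a large enough budget cannot be closed in its first round.

We call $|I_{e,t}|\,g_{e,j,t}$ the *flow* from $e$ to $j$. Let $F_{i,t}$ and $H_{i,t}$ be the sums of $f_{e,t}$ and $h_{e,t}$ over the accounts of action $i$. Adding the stationarity equations over the steps of a round shows that inflow equals outflow:
$$\sum_e|I_{e,t}|\,g_{e,j,t}=F_{j,t}\qquad\text{for every } j. \tag{2}$$
Consequently the sum of the potentials satisfies Blackwell's condition with equality: for every $\ell_t$,
$$\sum_e\sum_jg_{e,j,t}\,\Delta u_{e,j,t}=0. \tag{3}$$

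### 2.3. The potential of one account

Let $\mathcal B\ge1$ be the sum of the budgets of all accounts ever opened, and put
$$\kappa=\frac1{p2^p},\qquad \Lambda=5+4k\ln(16km^2\mathcal B).$$

**Lemma 1.** *Every account satisfies $u_j<a_j$ at all times. When settled, it satisfies*
$$g_j\le a_j^{p-1}\qquad\text{and}\qquad g_j\le2z_jG . \tag{4}$$
*Its final walls and caps satisfy*
$$\kappa\sum_ja_j^p+2B\sum_jz_j\ \le\ \sum_t\sum_jg_{j,t}\,\Delta u_{j,t}+\Lambda B . \tag{5}$$

*Proof.* Suppose that $\xi=\min_jx_j>0$, as is true initially. Since $1/m\le z_j<2$, Jensen's inequality gives
$$\sum_j\frac{\sigma_j}{x_j}\ge\Big(\sum_j\sigma_jx_j^k\Big)^{-1/k}=\bigg(\frac{\sum_jz_j^{-1}x_j^{-k}}{\sum_jz_j^{-1}}\bigg)^{1/k}\ge\frac{(2m^2)^{-1/k}}{\xi}\ge\frac1{2\xi}.$$
Hence $G\ge2kB/\xi$ and $g_j\le2\sigma_jG$. For a settled account this yields (4).

Now consider the update after round $t$, and let $v_j=k\,\Delta u_j/x_j$. Because the load never exceeds $B$,
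$$|v_j|\le\frac{k|I_t|}{\xi\sqrt T}\le\frac{f_t}{2B\sqrt T}\le\frac12 .$$
So $x_j$ stays positive. The $j$-th summand of the potential is multiplied by
$$(1-v_j/k)^{-k}\le(1-v_j)^{-1}\le1+v_j+2v_j^2 .$$
Therefore $\Psi$ increases by at most $\sum_jg_j\Delta u_j+2f_t^2/(BT)$. Summed over $t$, the last term contributes at most $2B$.

Both settling rules decrease $\Psi$. Suppose the wall rule raises $a_j$ by $\Delta$, and let $w=k\Delta/x_j\le1$. The $j$-th summand is multiplied by at most $1/(1+w)\le1-w/2$. Hence $\Psi$ falls by at least
$$2B\sigma_jw=g_j\Delta/2\ge a_j^{p-1}\Delta/2\ge\kappa\big((a_j+\Delta)^p-a_j^p\big),$$
where we used $\Delta\le a_j$. The cap rule halves the $j$-th summand. It lowers $\Psi$ by at least $2B\sigma_j\ge2Bz_j$, which is $2B$ times the increase of $z_j$.

It remains to bound the net fall of $\Psi$. Its initial value is $4B\ln m^{2k+2}$. If the account belongs to action $i$, then $u_i=0$ throughout, so $\Psi\ge4B\ln(a_i^{-k}/2)$. Moreover, (1) gives $a_i\le2\max\{1,4kB\}\le8k\mathcal B$. Since $2m^2\le2^k$, the net fall is at most
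$$4Bk\ln(2m^2a_i)\le(\Lambda-5)B .$$
The left-hand side of (5) is initially at most $3B$. Adding these estimates proves (5). □

## 3. Upper bounds

We now combine the inequalities of all the accounts.

**Theorem 1.** *If $p\le2$, take $\gamma\in[1/p-1/2,\,1]$ and put $N=m^{\gamma+1/p-1/2}$. If $p>2$, take $\gamma=(1-2/p)^2$ and put $N=1$. Assume that $\gamma\ge(\ln m)^{-1/2}$. Then, for every $T$ and every loss sequence, the strategy of Section 2 satisfies*
$$\Phi_p(R)^{1/p}\le N\,(C\ln m)^{4+2/(q\gamma)}\sqrt T .$$

*Remark.* By Lemma 1 the walls are paid for by the budgets, and the budgets measure outflow. By (2) we may estimate inflow instead. Flow into an action from actions of comparable or smaller probability is controlled by the walls. Flow from much more probable actions is controlled by the caps, at the cost of a factor $\Lambda$. The weight $\omega$ absorbs that factor.

*Proof.* In terms of the final walls and caps, define
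$$A^p=\sum_{e,j}a_{e,j}^p,\qquad Z=\sum_eB_e\sum_jz_{e,j},\qquad \mathcal H=\sum_i[H_i]_s .$$
Summing (5) over all accounts and using (3), we obtain
$$\kappa A^p+2Z\le\Lambda\mathcal B . \tag{6}$$
Let $b_{ij}$ be the largest value of $a_{e,j}^{p-1}$ over the accounts $e$ of action $i$. Then $\|b\|_q\le A^{p-1}$. By (4), $g_{e,j,t}\le b_{ij}$ for each such account.

We first bound $\mathcal B$ in terms of $\mathcal H$. If action $i$ has no closed account, its total budget is $1/m$. Otherwise its total budget is at most four times the budget of its last closed account. That budget equals the account's load, which is at most $[F_i]_2+[H_i]_s$. We also have
$$\sum_i[F_i]_2\le\mathcal H+C(\ln m)A^{p-1}. \tag{7}$$
For $p\le2$ this is immediate, since $\omega\ge1$ and $s=2$. For $p>2$ it is proved in the appendix. Thus
$$\mathcal B\le1+8\mathcal H+C(\ln m)A^{p-1}. \tag{8}$$

Next we bound $\mathcal H$. Let $K=(16\Lambda)^{1/\gamma}$, a number used only in the analysis. Fix $j$ and $t$, and let $\theta=K\bar\pi_{j,t}$. Since $\omega$ is nondecreasing, $H_{j,t}\le\omega(\pi_{j,t})F_{j,t}$. Express $F_{j,t}$ by (2), and split each interval $I_{e,t}$ at $\theta$.

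The parts below $\theta$ contribute to $F_{j,t}$ at most
$$\sum_i\min\{\pi_{i,t},\theta\}\,b_{ij}\le\theta^{1/q}\,\|b_{\cdot j}\|_q .$$
Here we used Hölder's inequality and $\sum_i\min\{\pi_{i,t},\theta\}^p\le\theta^{p-1}$. For $y>\theta$ we have $\omega(\pi_{j,t})\le K^{-\gamma}\omega(y)$, and we apply the second inequality in (4). Together these give
$$H_{j,t}\le\nu K^{1/q}\,\bar\pi_{j,t}^{\,\gamma+1/q}\,\|b_{\cdot j}\|_q+2K^{-\gamma}\sum_ez_{e,j}\,h_{e,t}.$$
Take the norm $[\,\cdot\,]_s$, use $[h_e]_s\le B_e$, and sum over $j$. With $\beta_j=[\bar\pi_j^{\,\gamma+1/q}]_s$, Hölder's inequality gives
$$\mathcal H\le\nu K^{1/q}\,\|\beta\|_p\,A^{p-1}+2K^{-\gamma}Z .$$
Our choice of $\gamma$ ensures that $s(\gamma+1/q)\ge1$. Since $\bar\pi_{j,t}\le1$ and $\sum_j\bar\pi_{j,t}\le2$, it follows that $\sum_j\beta_j^s\le2$. Hence $\nu\|\beta\|_p\le2\nu m^{1/p-1/s}=2N$. By (6) and the choice of $K$,
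$$\mathcal H\le2NK^{1/q}A^{p-1}+\mathcal B/16 .$$

Substituting this into (8) yields $\mathcal B\le2+CN(\ln m)K^{1/q}A^{p-1}$. By (6) we have $A^p\le\Lambda\mathcal B/\kappa$. As $\mathcal B\ge1$, we conclude that
$$\mathcal B^{1/p}\le CN(\ln m)(K\Lambda)^{1/q}\qquad\text{and}\qquad A\le CN(\ln m)\,\Lambda K^{1/q}. \tag{9}$$

The number $\Lambda$ still depends on $\mathcal B$. Put $w=\ln(m\mathcal B)\ge\ln m$. Then $\Lambda\le Cw^2$, $1/\gamma\le\sqrt w$, and $N\le m^{3/2}$. The first inequality in (9) gives
$$w\le C\ln m+C\sqrt w\,\ln(Cw^2).$$
Therefore $w\le C\ln m$ and $\Lambda\le C\ln^2m$.

Finally, each action has at most $1+\log_2(m\mathcal B)\le C\ln m$ accounts, and $R_{ij}/\sqrt T$ is less than the sum of their $j$-th walls. So $\Phi_p(R)^{1/p}\le C(\ln m)A\sqrt T$. The second inequality in (9) completes the proof. □

The main application is to the quadratic potential.

**Corollary 1.** *As $m\to\infty$, uniformly in $T\ge1$,*
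$$V_2(m,T)\le e^{(2+o(1))\lambda_m}\sqrt T .$$

*Proof.* For $p=2$ the factor in Theorem 1 is $m^\gamma(C\ln m)^{4+1/\gamma}$. Choose $\gamma=\sqrt{\ln\ln m/\ln m}$. □

For the other orders, $\gamma$ can be a constant.

**Corollary 2.** *For each $p\in[1,\infty)$ with $p\ne2$, and all $m\ge3$ and $T\ge1$,*
$$V_p(m,T)\le C(\ln m)^C\,m^{\max\{2/p-1,\,0\}}\sqrt T .$$

*Proof.* Apply Theorem 1, with $\gamma=1/p-1/2$ when $p<2$. Its assumption on $\gamma$ fails for only finitely many $m$, and these are covered by the classical bounds quoted in Section 1. □

*Remark.* The strategy is efficient in real arithmetic. It opens $O(m\ln m)$ accounts, and so computes $T+O(m\ln m)$ stationary distributions. A round shrinks $\min\{x_j,a_j\}$ by at most the fraction $1/(2k)$, so by (1) each wall is raised $O(T+\ln^2m)$ times. Since $\Phi_p^{1/p}$ is subadditive, the doubling trick removes the need to know $T$.

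## 4. Lower bounds

We bound the potential from below by pairing $R$ with a random matrix.

**Lemma 2.** *Let $\ell_1,\dots,\ell_T$ be random loss vectors adapted to a filtration $(\mathcal F_t)$. Let $Q$ be a random nonnegative matrix with $\|Q\|_q\le b$. Suppose that, for all $i$ and $t$,*
$$\mathbb E\Big[\sum_jQ_{ij}(\ell_{i,t}-\ell_{j,t})\ \Big|\ \mathcal F_{t-1}\Big]\ge\beta_t .$$
*Then $V_p(m,T)\ge b^{-1}\sum_t\mathbb E\beta_t$.*

*Proof.* For every strategy, $\pi_t$ is $\mathcal F_{t-1}$-measurable. Hence $\mathbb E\sum_{i,j}Q_{ij}R_{ij}\ge\sum_t\mathbb E\beta_t$. By Hölder's inequality, $\sum_{i,j}Q_{ij}R_{ij}\le b\,\Phi_p(R)^{1/p}$. □

The noise in our losses comes from a *stopped walk of length $\tau$*. Let $\varepsilon_1,\dots,\varepsilon_\tau$ be independent uniform signs, and let $d=1/\lceil2\sqrt\tau\,\rceil$. Put
$$X_0=0,\qquad X_t=X_{t-1}+d_t\varepsilon_t,\qquad d_t=d\,\mathbf I_{\{|X_{t-1}|<1\}} .$$
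The final value $X=X_\tau$ lies in $[-1,1]$, and $\mathbb P(|X|=1)\le\mathbb EX^2\le\tau d^2\le1/4$. Since the walk is a martingale and $d\ge1/(3\sqrt\tau)$,
$$\mathbb E[X\varepsilon_t\mid\varepsilon_1,\dots,\varepsilon_{t-1}]=d_t,\qquad\sum_{t=1}^\tau\mathbb Ed_t\ge\frac34\tau d\ge\frac{\sqrt\tau}4 . \tag{10}$$

### 4.1. The quadratic potential

**Theorem 2.** *As $m\to\infty$, uniformly in $T\ge1$,*
$$V_2(m,T)\ge\frac{c_0}{(\ln m)^{3/2}}\,\min\Big\{T,\ e^{(1/2-o(1))\lambda_m}\sqrt T\Big\}.$$

*Remark.* The matrix $Q$ will describe a Markov chain that descends a tree and then returns to the root. Its conditional expectation is a martingale, so one cannot point a given row at each child in turn. One can, however, discard most of the actions at a node at random and redirect the survivors, while the discarded rows compensate. In this way the chain is steered to every leaf in succession, and every leaf produces fresh regret.

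*Proof.* Take integers $L,n\ge2$, and put $M=2Ln$. Define $N_{-1}=1$ and $N_h=n^hM^{n-1}N_{h-1}$ for $0\le h\le L$. We will choose $L$ and $n$ so that
$$N_L=n^{L(L+1)/2}M^{(n-1)(L+1)}\le m/4 . \tag{11}$$

*The actions.* Consider the complete $n$-ary tree of depth $L$. Give each node at depth $h$ its own block of $M^{n-1}N_{h-1}$ actions. Depth $h$ then holds $N_h$ actions, and the whole tree holds at most $m/2$.

Let $J=\lfloor\log_2m\rfloor-2$. Choose further disjoint sets $D_1,\dots,D_J$ with $|D_l|=2^l$. Together they hold fewer than $m/2$ actions. Call the remaining actions *spare*. Let $\chi_i=1$ on one half of $D_J$, $\chi_i=-1$ on the other half, and $\chi_i=0$ elsewhere.

Arrange the actions in $\Gamma=J+L+1$ layers, in the order
$$D_J,\ \dots,\ D_1,\ \text{depth }0,\ \dots,\ \text{depth }L,$$
with the spare actions added to the last layer. Let $\mathrm{lev}(i)\in\{1,\dots,\Gamma\}$ be the layer of $i$. By (11), $\Gamma=O(\ln m)$.

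*The randomness.* For each node $v$, draw nested sets $S_v^1\supset\dots\supset S_v^n$. Here $S_v^1$ is the block of $v$, and $S_v^{c+1}$ is a uniformly random subset of $S_v^c$ of size $|S_v^c|/M$. At depth $h$ we have $|S_v^n|=N_{h-1}$. In particular $D_0:=S_{\rm root}^n$ consists of a single action.

Let $W=\min\{T,n^L\}$ and $\tau=\lfloor T/W\rfloor$. The first $W$ leaves, in lexicographic order, receive consecutive phases of $\tau$ rounds. Any remaining rounds have zero losses. Each of these leaves $v$ has a stopped walk indexed by the rounds of its phase, with final value $X_v$. For the other leaves put $X_v=0$. The walks and the nested sequences are all independent.

*The matrix.* Let $e_1,\dots,e_n$ be the unit vectors of $\mathbb R^n$, and define the probability vectors
$$\theta^c=\Big(1-\frac1{2L}\Big)e_c+\frac1M(1,\dots,1),\qquad c=1,\dots,n .$$
For an action $i$ in the block of an internal node $v$, put
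$$\theta(i)=\begin{cases}(M\theta^c-\theta^{c+1})/(M-1)&\text{if } i\in S_v^c\setminus S_v^{c+1},\ c<n,\\ \theta^n&\text{if } i\in S_v^n .\end{cases}$$
This is a probability vector, because every coordinate of $M\theta^c$ is at least $1$. Each member of $S_v^c$ belongs to $S_v^{c+1}$ with probability $1/M$. Backward induction on $c$ therefore gives
$$\mathbb E\big[\theta(i)\mid S_v^1,\dots,S_v^c\big]=\theta^c\qquad\text{for } i\in S_v^c . \tag{12}$$

Write $\mathcal U(S)$ for the uniform distribution on $S$, and $vc$ for the $c$-th child of $v$. The rows of $Q$ are as follows.

- If $i$ belongs to an internal node $v$, then $Q_i=\sum_c\theta_c(i)\,\mathcal U(S_{vc}^n)$.
- If $i$ belongs to a leaf $v$, then $Q_{ij}=2^{-J}(1+X_v\chi_j)$ for $j\in D_J$, and $Q_{ij}=0$ otherwise.
- If $i$ is spare, then $Q_i=\mathcal U(D_J)$.
- If $i\in D_l$ with $1\le l\le J$, then $Q_i=\mathcal U(D_{l-1})$.

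Thus $Q$ is a stochastic matrix that maps each layer to the next, cyclically.

Each of the $N_h$ rows at depth $h<L$ has squared norm at most $1/N_h$. The rows of each $D_l$ contribute $2$ to $\|Q\|_2^2$. The last layer contributes at most $m2^{1-J}\le16$. Hence
$$\|Q\|_2^2\le L+2J+16=O(\ln m). \tag{13}$$

*The filtration.* Consider the phase of a leaf with root-to-leaf path $v_0,\dots,v_L$, where $v_{h+1}$ is child number $c_h$ of $v_h$. At the start of this phase, reveal $S_{v_h}^1,\dots,S_{v_h}^{c_h}$ for every $h<L$. Because the order is lexicographic, no later set of these nodes has yet been revealed. Let $\mathcal F_{t-1}$ be generated by the signs before round $t$ and the sets revealed by the start of round $t$.

Fix a round $t$ of this phase, and put $\bar Q=\mathbb E[Q\mid\mathcal F_{t-1}]$. Let $S_h=S_{v_h}^{c_h}$ for $h<L$, and let $S_L$ be the block of $v_L$. By symmetry,
$$\mathbb E\big[\mathcal U(S_{v_h}^n)\mid\mathcal F_{t-1}\big]=\mathcal U(S_h).$$
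The nested sequences of different nodes remain conditionally independent. Together with (12), this gives the coordinatewise relations
$$\bar Q_i=\mathcal U(S_0)\quad(i\in D_1),\qquad\quad\bar Q_i\ge\Big(1-\frac1{2L}\Big)\mathcal U(S_{h+1})\quad(i\in S_h,\ h<L).$$

Start the Markov chain $\bar Q$ at $i$. Let $\eta_i$ be the probability that it lies in $S_L$ when it is first in the last layer, time zero included. By the relations above, $\eta_i$ takes one common value $P$ on $D_1\cup\dots\cup D_J$, and
$$P\ge\Big(1-\frac1{2L}\Big)^L\ge\frac12 .$$

*The losses.* Define the $\mathcal F_{t-1}$-measurable vector
$$\mu_i=P\,\frac{\Gamma-\mathrm{lev}(i)}\Gamma-\eta_i\ \in[-1,1].$$
Outside the last layer, $\eta_i=(\bar Q\eta)_i$. On the last layer, $\mu_i=-\mathbf I_{\{i\in S_L\}}$ and $(\bar Q\mu)_i=-P/\Gamma$. So for every action $i$,
$$\mu_i-(\bar Q\mu)_i=\frac P\Gamma-\mathbf I_{\{i\in S_L\}} . \tag{14}$$
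The loss in round $t$ is
$$\ell_{i,t}=\frac12+\frac{d_t\mu_i-\varepsilon_t\chi_i}4\ \in[0,1].$$

We have $(Q\chi)_i=X_v$ if $i$ belongs to a leaf $v$, and $(Q\chi)_i=0$ otherwise. By (10), the conditional expectation of $\varepsilon_t(Q\chi)_i$ is $d_t\mathbf I_{\{i\in S_L\}}$. This cancels the indicator in (14), and so for every $i$,
$$\mathbb E\Big[\sum_jQ_{ij}(\ell_{i,t}-\ell_{j,t})\ \Big|\ \mathcal F_{t-1}\Big]=\frac{d_tP}{4\Gamma}\ge\frac{d_t}{8\Gamma}.$$
Lemma 2, together with (10), (13) and $\tau\ge T/(2W)$, now gives
$$V_2(m,T)\ge\frac{c_0}{(\ln m)^{3/2}}\sqrt{T\min\{T,n^L\}} .$$

*The parameters.* Fix $\alpha\in(0,2)$, and take $L=\lfloor\alpha\sqrt{\ln m/\ln\ln m}\rfloor$ and $n=\lfloor L/\ln L\rfloor$. Then
$$\ln N_L=\big(\tfrac12+o(1)\big)L^2\ln L=\big(\alpha^2/4+o(1)\big)\ln m,$$
so (11) holds for large $m$. Also $\ln n^L=(\alpha/2+o(1))\lambda_m$. Since $\alpha$ may be arbitrarily close to $2$, the theorem follows. □

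*Remark.* Corollary 1 keeps the $r$-th largest entry of $R$ below $m^{o(1)}\sqrt{T/r}$ for all $r$ simultaneously. Since $\sum_{r\le m^2}1/r=O(\ln m)$, Theorem 2 shows that no strategy can replace this factor $m^{o(1)}$ by a power of $\ln m$.

### 4.2. Other polynomial potentials

Much simpler loss sequences show that Corollary 2 is tight up to logarithmic factors. The second bound below is known for the largest entry of $R$ (Stoltz, 2005), and we include a proof for completeness.

**Proposition 1.** *For all $p\ge1$, $m\ge2$ and $T\ge1$, we have $V_p(m,T)\ge c_0\,m^{2/p-1}\sqrt T$. If $T\ge m^2$, then also $V_p(m,T)\ge c_0\sqrt T$.*

*Proof.* Use one stopped walk of length $T$. Choose signs $\chi_1,\dots,\chi_m$ so that each sign occurs at least $\lfloor m/2\rfloor$ times. Put
$$\ell_{i,t}=\frac{1-\varepsilon_t\chi_i}4,\qquad Q_{ij}=\frac{1+X\chi_j}2\,\mathbf I_{\{\chi_i\ne\chi_j\}} .$$
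By (10), Lemma 2 applies with $\beta_t=\lfloor m/2\rfloor d_t/4$ and $b=m^{2/q}$. This proves the first bound.

For the second, use this construction on actions $1$ and $2$ only. Give each other action $i$ loss $1$, and let its only nonzero entry be $Q_{i1}=2/m$. For such $i$, the conditional expectation in Lemma 2 is at least $1/m$, which is at least $d_t/4$ when $T\ge m^2$. So the lemma applies with $\beta_t=d_t/4$ and $b=3$. □

For $T\ge e^{\lambda_m}$, our results place $\lambda_m^{-1}\ln\big(V_2(m,T)/\sqrt T\big)$ between $1/2-o(1)$ and $2+o(1)$. We leave open whether this ratio has a limit, and whether the logarithmic factors in Corollary 2 can be removed.

## Appendix

*Proof of (7) for $p>2$.* Put $\delta=1-2/p$ and $\vartheta=q/2\in(0,1)$. Since $\gamma=\delta^2$, we have
$$\gamma\vartheta=\delta(1-\vartheta)\qquad\text{and}\qquad\frac12=\frac\vartheta p+(1-\vartheta).$$
For $y\in I_{e,t}$, where $e$ is an account of $i$, write $G_{i,t}(y)=G_{e,t}$. Then $F_{i,t}$ and $H_{i,t}$ are the integrals of $G_{i,t}(y)$ and $G_{i,t}(y)\,\bar y^{\,\gamma}$ over $(0,\pi_{i,t}]$. Define also
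$$Y_{i,t}=\int_0^{\pi_{i,t}}G_{i,t}(y)\,\bar y^{\,-\delta}\,dy .$$
Hölder's inequality in $y$ gives $F_{i,t}\le H_{i,t}^\vartheta Y_{i,t}^{1-\vartheta}$. Hölder's inequality in $t$ then gives
$$[F_i]_2\le[H_i]_p^\vartheta\,[Y_i]_1^{1-\vartheta}\le[H_i]_p+[Y_i]_1 .$$
It therefore suffices to prove that $\sum_iY_{i,t}\le C(\ln m)\|b\|_q$ for each $t$. We omit the index $t$ and split the range of $y$.

The flow emitted from the range $y\le1/m$ is at most $m^{-1}\sum_{i,j}b_{ij}\le m^{-\delta}\|b\|_q$. This range contributes at most $\|b\|_q$ to $\sum_iY_i$.

Now consider a range $(\theta,2\theta]$ with $\theta\ge1/m$. Its flow comes from the set $S=\{i:\pi_i>\theta\}$, which has at most $1/\theta$ elements. The part of this flow that stays in $S$ is at most $\sum_{i,j\in S}\min\{\pi_i,2\theta\}\,b_{ij}$. The remaining part is at most the total flow leaving $S$. By (2), that equals the total flow entering $S$, which is at most $\sum_{i\notin S,\,j\in S}\pi_ib_{ij}$. Hence the flow from this range is at most
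$$\sum_i\sum_{j\in S}\min\{\pi_i,2\theta\}\,b_{ij}\le\big(|S|\,(2\theta)^{p-1}\big)^{1/p}\|b\|_q\le2\theta^{\delta}\|b\|_q .$$
The range contributes at most $2\|b\|_q$ to $\sum_iY_i$. Since $\lceil\log_2m\rceil$ such ranges cover $(1/m,1]$, the proof is complete. □
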